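\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\eps}{\varepsilon_{\mathsf{mach}}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of stability and strict error bounds for\\ interior point methods in convex quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuenhofen and Bellavia showed that a short step interior point method solves convex quadratic programs in a box to a prescribed tolerance, in floating-point arithmetic and in weakly polynomial time. Their theorem needs no assumption on feasibility, rank, strict complementarity or conditioning. We give a short elementary proof. It maintains a single inequality for a scaled gradient. This inequality implies interiorness and both error bounds, and one Newton step restores it with room to spare for rounding errors.
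\end{abstract}

\section{Introduction}
The subject of this paper is the minimization of a convex quadratic function over the least-squares solutions of a linear system in a box:
\begin{equation}\tag{\textsf{boxQP}}\label{eq:box}
\min_{x\in\R^n}\ q(x):=\tfrac12x\T Qx+c\T x\qquad\text{subject to}\quad \|Ax-b\|=\chi,\quad \|x\|_\infty\le1 .
\end{equation}
Here $m,n\ge1$, the matrix $Q\in\R^{n\times n}$ is symmetric positive semi-definite, $c\in\R^n$, $A\in\R^{m\times n}$ and $b\in\R^m$ are arbitrary, and
\[
\chi:=\min_{y\in\overline\Omega}\|Ay-b\|,\qquad \Omega:=(-1,1)^n .
\]
The number $\chi$ is not part of the input. Let $x^\star$ be a minimizer of \eqref{eq:box}. Given $\tol\in(0,1]$, we seek a vector $x$ with
\begin{equation}\label{eq:goal}
x\in\Omega,\qquad q(x)\le q(x^\star)+\tol,\qquad \|Ax-b\|\le\chi+\tol .
\end{equation}
Work and precision are measured by the problem factor
\[
L:=\log R+\log(n+m)-\log\tol,\qquad R:=1+\|Q\|_F+\|c\|+\|A\|_F+\|b\| .
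\]
The main result of Neuenhofen and Bellavia \cite{NB} can be stated as follows.

\begin{thm}[Main theorem]\label{thm:main}
There are an absolute constant $\kappa$ and a short step interior point method with the following properties, for every instance of \eqref{eq:box} and in floating-point arithmetic with any unit round-off $\eps\le2^{-\kappa L}$. The method solves $\cO(L\sqrt n)$ linear systems of order at most $3n+m$ and returns a vector satisfying \eqref{eq:goal}. Every computed iterate $x$ lies in $\Omega$. The norms of all iterates and the condition numbers of all systems are at most $2^{\cO(L)}$.
\end{thm}

We take from \cite{NB} the penalty-barrier function and the comparison of the penalized problem with \eqref{eq:box}. A combination of quadratic and logarithmic penalties was analysed earlier by Tseng \cite{Tseng}. To this function we apply the classical primal barrier method with one Newton step per iteration, cf.\ Gonzaga \cite{Gonzaga} and Goldfarb and Liu \cite{GL}. Our contribution is the analysis. It rests on one inequality, $\|F_\tau(x)\|\le1/8$, where $F_\tau$ is a scaled gradient extended to all of $\R^n$. This shortens the proof in the following ways.

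\begin{enumerate}
\item \emph{Convergence follows from a scalar polynomial identity.} In \cite{NB}, self-concordance is used for a first phase and primal-dual estimates for a second. We need neither. Our identity is a two-sided counterpart of the componentwise squaring of the residual that is familiar for the constraint $x\ge0$, cf.\ Roos and Vial \cite{RV}. Scaling a gradient by the distance to the bounds is also well known, cf.\ Coleman and Li \cite{CL}.

\item \emph{There is no initialization phase.} The centre of the box satisfies the inequality. For primal-dual methods, Wu and Braatz \cite{WB} have used the centre as a cost-free start.

\item \emph{The inequality implies interiorness and accuracy.} We need no dual problem, no lower bound on the slacks, and no estimate of the distance to a minimizer or to the central path.

\item \emph{Rounding errors are absorbed by a Euclidean Lipschitz estimate.} The proof in \cite{NB} uses two neighbourhoods, three envelopes around them, and two correction steps per iteration. The general idea of absorbing errors in the slack of Newton's method is standard, and finite precision was studied before, for instance by Vera \cite{Vera}. De Klerk and Vallentin \cite{dKV} round the iterates of a primal short step method for semidefinite programming. They rely on self-concordance and an extra centering step, and they bound the dual central path in order to compare local and Euclidean norms. Gondzio \cite{Gondzio} admits inexact steps in quadratic programming, but only if the linear feasibility equations hold exactly. Our invariant contains neither a local norm nor an equation.
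\end{enumerate}

The method that proves Theorem~\ref{thm:main} here is simpler than the primal-dual algorithm of \cite{NB}. So that the result is also covered as a statement about that particular algorithm, we prove this version too (Theorem~\ref{thm:pd}). It turns out that the two correction steps can be dropped.

Section~2 states the method. Section~3 analyses it in exact arithmetic, and Section~4 adds rounding errors. Appendices~A and~B contain the deferred proofs. Appendix~C treats the algorithm of \cite{NB} and is not needed for Theorem~\ref{thm:main}. The only result we import is the existence of a backward stable linear solver.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\one$ is the vector of ones. The product $u\cdot v$ of two vectors is componentwise, as are powers, quotients, maxima and inequalities. We set $C_q:=n\|Q\|+\sqrt n\,\|c\|$, so that $|q|\le C_q$ on $\overline\Omega$.

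\section{The Algorithm}

\paragraph{Functions}
For $\omega>0$ consider the convex function
\[
q_\omega(x):=q(x)+\frac\omega2\|x\|^2+\frac1{2\omega}\|Ax-b\|^2 .
\]
Its gradient is $Hx+g$, where $H:=Q+\omega I+A\T A/\omega$ and $g:=c-A\T b/\omega$. For $\tau>0$ and \emph{every} $x\in\R^n$ put $s(x):=\max\{\one-x^2,0\}$, $S:=\diag s(x)$, and
\[
F_\tau(x):=x+\frac1{2\tau}\,s(x)\cdot(Hx+g),\qquad G_\tau(x):=\diag(\one+x^2)+\frac1{2\tau}SHS\ \succeq\ I .
\]
A \emph{step} from $x$ to $x^+$ is defined by
\begin{equation}\label{eq:step}
G_\tau(x)\,d=-F_\tau(x),\qquad x^+:=x+s(x)\cdot d .
\end{equation}
On $\Omega$ this is Newton's step for $\varphi_\tau(x):=q_\omega(x)-\tau\sum_j\log(1-x_j^2)$, because there $2\tau F_\tau=S\,\nabla\varphi_\tau$ and $2\tau G_\tau=S\,\nabla^2\varphi_\tau\,S$.

\paragraph{Spaces}
We use a single neighbourhood,
\[
\cN(\tau):=\{x\in\R^n:\ \|F_\tau(x)\|\le1/8\}.
\]
If $|x_j|\ge1$, then the $j$th component of $F_\tau(x)$ equals $x_j$. Therefore
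\begin{equation}\label{eq:interior}
\|F_\tau(x)\|_\infty<1\quad\Longrightarrow\quad x\in\Omega .
\end{equation}
This is the purpose of truncating $s$ at zero.

\paragraph{Method parameters}
Let $B$ be a power of two with $4nR/\tol\le B\le16nR/\tol$, and set
\begin{equation}\label{eq:par}
\omega:=B^{-2},\qquad\tau_A:=B^4,\qquad\tau_E:=B^{-1},\qquad\sigma:=1-\frac1{30\sqrt n}.
\end{equation}
Since $4C_q+2n\le4nR$ and $\|H\|,\|g\|\le R^2B^2\le B^4/16$, we have
\begin{equation}\label{eq:cond}
\omega\le\frac{\tol^2}{4C_q+2n},\qquad\tau_A\ge4\|g\|,\qquad\tau_E\le\frac{\tol}{4n}.
\end{equation}

\paragraph{Working strategy of the algorithm}
In Algorithm~\ref{alg}, a step reduces the bound on $\|F_\tau(x)\|$ from $1/8$ to $1/16$. Rounding raises it to at most $1/12$, and the reduction of $\tau$ brings it back to at most $1/8$.

\begin{algorithm}[ht]
\caption{Primal short step method}\label{alg}
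\begin{algorithmic}[1]
\State Compute the parameters \eqref{eq:par}. Set $x:=0$, $\tau:=\tau_A$. \Comment{initialization}
\While{$\tau>\tau_E$} \Comment{path-following, $x\in\cN(\tau)$}
\State Solve $G_\tau(x)\,d=-F_\tau(x)$.
\State $x:=x+s(x)\cdot d$,\quad $\tau:=\sigma\tau$
\EndWhile
\State \Return $x$ \Comment{termination}
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity}
There are $\cO(\sqrt n\log B)=\cO(L\sqrt n)$ iterations. Each solves one system of order $n$, whose condition number is at most $2+\|H\|/(2\tau_E)\le B^5$ for $x\in\Omega$.

\section{Proof of correctness}
We show that in exact arithmetic $x\in\cN(\tau)$ holds whenever line~2 is reached, and that this gives \eqref{eq:goal} at the end.

\subsection{Initialization}
We have $F_{\tau_A}(0)=g/(2\tau_A)$. Hence $0\in\cN(\tau_A)$ by \eqref{eq:cond}.

\subsection{Path-following}
The residual after a step can be written down exactly, and the problem data do not appear in it.

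\begin{thm}[Newton step]\label{thm:newton}
Let $x\in\cN(\tau)$ and let $d,x^+$ be given by \eqref{eq:step}. Then
\begin{equation}\label{eq:identity}
F_\tau(x^+)=(3x+x^3)\cdot d^2+(\one-x^4)\cdot d^3,
\end{equation}
and $\|F_\tau(x^+)\|\le4\|F_\tau(x)\|^2\le1/16$.
\end{thm}
\noindent\emph{Proof.} See Appendix~A.

\begin{lem}[Reduction of $\tau$]\label{lem:reduce}
If $\|F_\tau(x)\|\le1/12$ and $1-1/(27\sqrt n)\le\gamma\le1$, then $x\in\cN(\gamma\tau)$.
\end{lem}
\begin{proof}
By definition $\gamma F_{\gamma\tau}(x)=F_\tau(x)-(1-\gamma)x$, and $\|x\|\le\sqrt n$ by \eqref{eq:interior}. Thus
$\|F_{\gamma\tau}(x)\|\le\frac{27}{26}\big(\frac1{12}+\frac1{27}\big)=\frac18$.
\end{proof}

With $\gamma=\sigma$, these two results show that the loop preserves $x\in\cN(\tau)$.

\subsection{Termination}
By \eqref{eq:cond}, the next result applies when the loop ends.

\begin{thm}[Error bounds]\label{thm:end}
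Let $\omega$ satisfy \eqref{eq:cond}. If $0<\tau\le\tol/(4n)$ and $\|F_\tau(x)\|_\infty<1$, then $x$ satisfies \eqref{eq:goal}.
\end{thm}
\noindent\emph{Proof.} See Appendix~A.

\section{Numerical stability}
We use the standard model of floating-point arithmetic, without overflow or underflow. Reading a real input, an arithmetic operation and a square root each commit a relative error of at most $\eps$. As in \cite{NB}, linear systems are solved by a \emph{stable} solver. This means that for a nonsingular system $Wy=v$ of order $k$ the computed solution satisfies
\[
(W+E)\tilde y=v+f,\qquad\|E\|\le p(k)\,\eps\|W\|,\quad\|f\|\le p(k)\,\eps\|v\|,
\]
where $p$ is a fixed polynomial and $p(k)\eps<1$. Householder QR with back substitution is such a solver \cite[Theorem~19.5]{Higham}.

We call a quantity \emph{moderate} if its norm is at most $2^{CL}$, and \emph{negligible} if its norm is at most $2^{CL}\eps$. Here $C$ stands for constants that do not depend on the instance, on $\eps$ or on the iteration. The data, $n$, $m$ and $B$ are moderate, and so are absolute constants, since $L\ge\log2$. Throughout we assume $\eps\le2^{-\kappa L}$ with $\kappa$ large enough.

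\subsection{Initialization}
The number $6nR/\tol$ is computed without cancellation, hence with negligible relative error. Rounding it up to a power of two gives an admissible $B$. Then $\omega$, $\tau_A$, $\tau_E$ and the starting point are exact.

\subsection{Path-following}
We compare each computed step with the exact step for the exact data, taken from the same stored $x$ and $\tau$. Errors of earlier iterations therefore play no part.

\begin{lem}[Linear systems]\label{lem:solve}
Let $W$ have order at most $3n+m$, and let $W$, $W^{-1}$ and $v$ be moderate. If a stable solver receives $W$ and $v$ with negligible errors, then it returns $W^{-1}v$ with negligible error.
\end{lem}
\noindent\emph{Proof.} See Appendix~B.

\begin{thm}[Computed Newton step]\label{thm:round}
Let $\omega^{\pm1}$ and $\tau^{\pm1}$ be moderate, let $x\in\cN(\tau)$, and let $\tilde x$ be the computed value of $x^+$. Then $\tilde x-x^+$ is negligible, and
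\[
\|F_\tau(\tilde x)\|\le4\|F_\tau(x)\|^2+\delta
\]
with a negligible $\delta$ that is the same for all steps.
\end{thm}
\noindent\emph{Proof.} See Appendix~B.

\subsection{Termination and the value of $\eps$}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
In floating-point arithmetic, line~4 multiplies $\tau$ by a factor $\gamma=\sigma+\cO(\eps)$. Fix the absolute constant $\kappa$ so large that the preceding statements hold and that
\[
\delta\le\frac1{48},\qquad\frac1{40\sqrt n}\le1-\gamma\le\frac1{27\sqrt n}.
\]
If $x\in\cN(\tau)$ and $\tau_E<\tau\le\tau_A$, then $\|F_\tau(\tilde x)\|\le\frac1{16}+\frac1{48}=\frac1{12}$ by Theorem~\ref{thm:round}, and $\tilde x\in\cN(\gamma\tau)$ by Lemma~\ref{lem:reduce}. By induction, the stored values satisfy $x\in\cN(\tau)\subset\Omega$ whenever line~2 is reached. In particular, all condition numbers are at most $B^5$. The loop ends after at most $\lceil40\sqrt n\log(\tau_A/\tau_E)\rceil=\lceil200\sqrt n\log B\rceil$ iterations, and Theorem~\ref{thm:end} gives \eqref{eq:goal}.
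\end{proof}

\subsection{Variants}
For sparse problems, $A\T A$ need not be formed. With $\alpha:=(2\tau\omega)^{-1/2}$, the vector $d$ is also determined by
\[
\begin{bmatrix}\diag(\one+x^2)+S(Q+\omega I)S/(2\tau)&\alpha SA\T\\-\alpha AS&I\end{bmatrix}
\begin{pmatrix}d\\y\end{pmatrix}=\begin{pmatrix}-F_\tau(x)\\0\end{pmatrix}.
\]
This matrix is moderate. Its symmetric part is $\succeq I$, so its inverse has norm at most $1$, and the proof is unchanged.

Together with one further inequality, our results also cover the original algorithm.

\begin{thm}[Primal-dual method]\label{thm:pd}
Algorithm~1 of \cite{NB}, with the parameters given there, has the properties listed in Theorem~\ref{thm:main}. It keeps them if the centrality step and the error-reset step are removed from its loop.
\end{thm}
\noindent\emph{Proof.} See Appendix~C.

\section{Conclusions}
The theorem of Neuenhofen and Bellavia follows from one invariant, $\|F_\tau(x)\|\le1/8$, which is preserved because of the identity \eqref{eq:identity}. One linear system per iteration and $\cO(L)$ digits suffice. We have not optimized the constants, and we make no claim about long step methods or about a fixed hardware precision.

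\section*{Appendix A: Proofs for Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
Since $G_\tau(x)\succeq I$, we have $\|d\|\le\|F_\tau(x)\|\le1/8$. Fix an index $j$ and write $x,x^+,d,s$ for the $j$th components. By \eqref{eq:interior}, $|x|<1$ and $s=1-x^2$. The two equations in \eqref{eq:step} give
\[
\frac{s}{2\tau}\,h=-x-(1+x^2)d,\qquad 1-(x^+)^2=s\,(1-2xd-sd^2)>0,
\]
where $h$ is the $j$th component of $\nabla q_\omega$ at the new point. Hence the $j$th component of $F_\tau$ at the new point is
\[
x+sd-(1-2xd-sd^2)\big(x+(1+x^2)d\big)=(3x+x^3)d^2+(1-x^4)d^3 .
\]
This proves \eqref{eq:identity}. As $|3x+x^3|\le3+x^2$ and $(1-x^4)|d|\le1-x^2$, the modulus of this component is at most $4d^2$. Summing over $j$ bounds the new residual by $4\|d\|^2$, even in the $1$-norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
By \eqref{eq:interior}, $x\in\Omega$. Put $r:=F_\tau(x)$. The product $(r_j-x_j)(x_j-x_j^\star)$ is positive only if the points $r_j,x_j^\star\in[-1,1]$ lie on opposite sides of $x_j$. So it is always at most $(1-x_j)(1+x_j)$. By convexity,
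\[
q_\omega(x)-q_\omega(x^\star)\le(Hx+g)\T(x-x^\star)=2\tau\sum_{j=1}^n\frac{(r_j-x_j)(x_j-x_j^\star)}{1-x_j^2}\le2n\tau .
\]
Inserting the definition of $q_\omega$ yields
\[
\big(q(x)-q(x^\star)\big)+\frac1{2\omega}\big(\|Ax-b\|^2-\chi^2\big)\le2n\tau+\frac{\omega n}2\le\tol .
\]
The second bracket is nonnegative, so $q(x)\le q(x^\star)+\tol$. The first bracket is at least $-2C_q$, so $\|Ax-b\|^2\le\chi^2+\omega(2\,\tol+4C_q)\le\chi^2+\tol^2\le(\chi+\tol)^2$.
\end{proof}

\section*{Appendix B: Proofs for Section 4}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Let $y:=W^{-1}v$. Adding the input errors to those of the solver, we get $(W+E)\tilde y=v+f$ with negligible $E$ and $f$. For large $\kappa$ we have $\|W^{-1}\|\|E\|\le1/2$, and then
\[
\|\tilde y-y\|=\|(W+E)^{-1}(f-Ey)\|\le2\|W^{-1}\|\big(\|f\|+\|E\|\|y\|\big).
\]
The right-hand side is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
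Suppose some moderate numbers are known with negligible errors. Then the same is true of the computed product of two of them, the computed sum of moderately many, a positive part, and a reciprocal if that is moderate. The entries of $s(x)$, $F_\tau(x)$ and $G_\tau(x)$ arise from $x$, $\tau$, $\omega$ and the data by a bounded number of layers of such operations. So they are moderate and are computed with negligible errors. Since $\|G_\tau(x)^{-1}\|\le1$, Lemma~\ref{lem:solve} shows that the error in $d$ is negligible. Hence $\tilde x-x^+$ is negligible.

Whether or not $\tilde x$ lies in $\Omega$, we have
\[
F_\tau(\tilde x)-F_\tau(x^+)=\tilde x-x^++\frac1{2\tau}\Big(s(\tilde x)\cdot H(\tilde x-x^+)+\big(s(\tilde x)-s(x^+)\big)\cdot(Hx^++g)\Big).
\]
On all of $\R^n$, the map $s$ is $2$-Lipschitz and satisfies $0\le s\le\one$. Also $1/\tau$, $H$ and $Hx^++g$ are moderate. Thus the difference is negligible, and Theorem~\ref{thm:newton} completes the proof.
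\end{proof}

\section*{Appendix C: The primal-dual method}
Here we prove Theorem~\ref{thm:pd}.

\paragraph{The method}
Let $z=(x,\lambda,\mu)$ with $\lambda\in\R^m$ and $\mu=(\mu_L,\mu_R)\in\R^{2n}$. Put $w:=(\one+x,\one-x)$, $\Delta w:=(\Delta x,-\Delta x)$, and define the affine map
\[
\ell(z)=(\ell_1,\ell_2):=\big((Q+\omega I)x+c-A\T\lambda-\mu_L+\mu_R,\ \ Ax-b+\omega\lambda\big).
\]
Every primal-dual step of \cite{NB} replaces $z$ by $z+\Delta z$, where
\begin{equation}\label{eq:pd}
D\ell\,\Delta z=-r,\qquad\mu\cdot\Delta w+w\cdot\Delta\mu=-h
\end{equation}
and $r=\ell(z)$. A \emph{path step} has $h=\mu\cdot w-\hat\tau\one$ with $\hat\tau=\sigma\tau$, and replaces $\tau$ by $\hat\tau$. A \emph{centrality step} is the same with $\hat\tau=\tau$. An \emph{error-reset step} has $h=0$.

The method first takes $K$ steps \eqref{eq:step} from $x_0=0$ with $\tau=\tau_A$. At the resulting point $x_K$ it sets $\lambda:=(b-Ax_K)/\omega$ and $\mu:=\tau_A\one/w$, and takes an error-reset step. It then repeats the three steps in the above order until $\tau\le\tau_E$, but at most $\lceil\log(\tau_E/\tau_A)/\log\sigma\rceil$ times.

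In place of \eqref{eq:par}, the parameters are, up to the directed rounding prescribed in \cite{NB},
\begin{gather*}
\omega=\frac{\tol^2}{16(4C_q+n)},\qquad\tau_A=\max\Big\{\frac{\|H\|}4,4\|g\|\Big\},\qquad\tau_E=\frac{\tol^2\,\omega}{48n\max\{\|A\|,C_q\}},\\
\sigma=1-\frac{0.3}{\sqrt{2n}},\qquad K=\Big\lceil\log_2\log_2\frac{20}\rho\Big\rceil,\qquad\rho=\frac{\nu_2}{4\sqrt{3n+m}\,(1+\|A\|/\omega+8\tau_A)}.
\end{gather*}
As in \cite{NB}, it is understood that $\tau_E<\tau_A$. Of the explicit number $\nu_2$ we use only that $0<\nu_2\le\omega$ and that $1/\nu_2$ is moderate. Thus $\cO(L\sqrt n)$ systems are solved, $\omega^{\pm1}$ and all occurring $\tau^{\pm1}$ are moderate, and the first two conditions in \eqref{eq:cond} hold. Moreover $\eta:=2^{-2^K}\le\rho/20\le\omega/(160(1+8\tau_A))$, and so $\tau_A\eta^2\le10^{-5}\omega$.

We show that the computed iterates stay in $\cP(\tau,0.2)$, where
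\[
\cP(\tau,\theta):=\big\{z:\ w>0,\ \ \mu>0,\ \ \|\mu\cdot w-\tau\one\|\le\theta\tau,\ \ \|\ell(z)\|^2\le10^{-4}\omega\tau\big\}.
\]

\paragraph{Initialization}
For the computed iterates put $a_k:=4\|F_{\tau_A}(x_k)\|$. Theorem~\ref{thm:round} gives inductively $a_k\le1/2$ and $a_{k+1}\le a_k^2+4\delta$. Squaring is increasing and $1$-Lipschitz on $[0,1/2]$, so $a_k\le2^{-2^k}+4k\delta$. Up to a negligible term, $\|x_{k+1}-x_k\|\le a_k/4$. Summing gives $\|x_K\|\le1/2$.

The exact point $z$ built from $x_K$ has $\mu\cdot w=\tau_A\one$ and $\ell(z)=\big(2\tau_AF_{\tau_A}(x_K)/s(x_K),\,0\big)$. Hence $\|\ell(z)\|\le\tau_A(\eta+4K\delta)$. Since $(\tau_A\eta)^2\le10^{-5}\omega\tau_A$, the computed point lies in $\cP(\tau_A,0.199)$.

\paragraph{Path-following}
Let $z\in\cP(\tau,0.2)$. Then $x\in\Omega$, and the bound on $\ell(z)$ shows first that $\lambda$ and then that $\mu_L-\mu_R$ is moderate. For each $j$, one of $1\pm x_j$ is at least $1$, and its multiplier is at most $1.2\tau$. So $z$ is moderate. As $\mu\cdot w\ge0.8\tau\one$, the vectors $\one/\mu$ and $\one/w$ are moderate too.

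Let $\Delta z$ solve \eqref{eq:pd} for an arbitrary right-hand side $(r,h)$. We use the usual scaling \cite{MA,Gondzio},
\[
u:=(\mu/w)^{1/2}\cdot\Delta w,\qquad v:=(w/\mu)^{1/2}\cdot\Delta\mu,\qquad u+v=-h/(\mu\cdot w)^{1/2}.
\]
The inner product of the first equation in \eqref{eq:pd} with $y:=(\Delta x,\Delta\lambda)$ gives
\[
u\T v=\Delta x\T Q\Delta x+\omega\|y\|^2+y\T r\ge\frac\omega2\|y\|^2-\frac{\|r\|^2}{2\omega}.
\]
Expanding $\|u+v\|^2$, we obtain
\begin{equation}\label{eq:energy}
\|u\|^2+\|v\|^2+\omega\|y\|^2\le\frac{\|h\|^2}{0.8\tau}+\frac{\|r\|^2}\omega .
\end{equation}
Thus the moderate matrix of \eqref{eq:pd} has a moderate inverse. As in Appendix~B, each computed step differs negligibly from the exact one.

In all three kinds of step, $r=\ell(z)$ and $\|h\|\le0.2\tau+0.3\tau$, up to a negligible error from the rounding of $\hat\tau$. So the right-hand side of \eqref{eq:energy} is at most $0.313\tau$. Consequently the components of $\Delta w/w=u/(\mu\cdot w)^{1/2}$ and $\Delta\mu/\mu=v/(\mu\cdot w)^{1/2}$ have modulus below $2/3$. The exact new point therefore satisfies
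\[
w^+\ge w/3,\quad\mu^+\ge\mu/3,\quad\ell(z^+)=0,\quad\mu^+\cdot w^+=\mu\cdot w-h+u\cdot v,
\]
with $\|u\cdot v\|\le\frac12(\|u\|^2+\|v\|^2)\le0.1565\tau$. At the computed point, $w$ and $\mu$ are then positive and $\ell$ is negligible.

We have $\hat\tau\ge0.787\tau$ and $0.1565/0.787<0.199$. Hence a computed path or centrality step maps $\cP(\tau,0.2)$ into $\cP(\hat\tau,0.199)$. For $h=0$, \eqref{eq:energy} gives $\|u\cdot v\|\le10^{-4}\tau$, so a computed error-reset step maps $\cP(\tau,0.199)$ into $\cP(\tau,0.2)$. The invariant is thus preserved with or without the two correction steps.

\paragraph{Termination}
At the final point write $(\xi_L,\xi_R):=\mu\cdot w-\tau\one$. From $Hx+g=\mu_L-\mu_R+\ell_1+A\T\ell_2/\omega$ we get
\[
2\tau F_\tau(x)=(\one-x)\cdot\xi_L-(\one+x)\cdot\xi_R+s(x)\cdot\big(\ell_1+A\T\ell_2/\omega\big).
\]
The first two terms together have components of modulus at most $0.4\tau$, and the last term is negligible. So $\|F_\tau(x)\|_\infty<1$. Allowing for rounding in its updates, the final $\tau$ is at most $2\tau_E$.

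If $2\tau_E\le\tol/(4n)$, then Theorem~\ref{thm:end} gives \eqref{eq:goal}. Otherwise $\max\{\|A\|,C_q\}<\tol\,\omega/6\le\tol/(12n)$. In that case every $x\in\Omega$ satisfies \eqref{eq:goal}, because $q(x)-q(x^\star)\le2C_q$ and $\|A(x-x^\star)\|\le2\sqrt n\,\|A\|$. \qed

\end{document}
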